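# Cluster-Randomized Trials under Reciprocal Disease Transmission: A Sharp Decay Law for Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The design-based theory of cluster-randomized trials with cross-cluster interference assumes that interference decays with distance like $r^{-\gamma}$ and leaves $\gamma$ to the investigator. We derive $\gamma$ for deterministic transmission models with symmetric contacts, bounded total contact rates, and diminishing returns to exposure. These include SIS equilibria and SIR final sizes. They also include SIS dynamics over any follow-up period, when a protective intervention is introduced at an endemic equilibrium. If contact distances have a bounded fourth moment, interference averaged over units is at most of order $r^{-2}$. A bounded moment of order $\alpha<4$ gives $r^{-\alpha/2}$. These exponents are sharp, allow arbitrary spatial heterogeneity, and hold below, at, and above the epidemic threshold. In a planar region of area $V$ and roughly uniform density, the fourth-moment condition lets a trial with order $V^{2/3}$ clusters estimate indirect, total, and overall effects with error of order $V^{-1/3}$. No design or estimator has a faster worst-case rate, even when contacts are known and join only nearest neighbors. We also give conditions for cluster-robust inference and extend the error bound to Reed–Frost epidemics with many contacts per person and enough importation.

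## 1 Introduction

Recent work on cluster-randomized trials (CRTs) replaces partial interference with the condition that treatments beyond distance $r$ change a unit's outcome by at most $c\,r^{-\gamma}$. In Leung (2025), $\gamma$ and the unit of length determine how many clusters to use and whether confidence intervals are valid. He requires $\gamma$ to exceed the spatial dimension and suggests obtaining it from transmission models or dispersal data. This leaves open whether transmission models obey such a condition, and with what exponent.

**Example 1** (Vector control). In trials such as SolarMal (Homan et al., 2016), mosquitoes fly between arms. Release-recapture experiments measure the length of a flight (Guerra et al., 2014). Infection, however, travels along chains of hosts, so the flight range does not bound the reach of interference.

**Example 2** (Elimination). A vaccination campaign may aim to move the reproduction number from above one to below one. Near one, a disturbance is passed on almost undiminished at each step. Arguments based on contraction therefore fail in the regime the intervention is meant to reach.

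This paper shows that, when contacts are reciprocal, the distribution of a single contact distance is enough. Theorem 1 bounds average interference beyond distance $r$ by the square root of a truncated fourth moment of that distribution. The constant depends only on an upper bound for total contact rates. It does not depend on the efficacy of treatment, the distance from the epidemic threshold, or the spatial pattern of susceptibility, infectiousness, and importation. A bounded moment of order $\alpha$ yields
$$\gamma=\min\{\alpha,4\}/2 .$$

We then turn to trials. The average bound suffices for Leung's estimator (Theorem 2) and, with thin buffers and undersmoothing, for cluster-robust intervals (Theorem 3). In a $d$-dimensional region of volume $V$ and roughly uniform density, the resulting rate $V^{-\gamma/(2\gamma+d)}$ is minimax over all designs and estimators for contrasts between distinct saturation levels (Theorem 4). In the plane, the worst-case exponent is exactly two even for nearest-neighbor contacts. The requirement $\gamma>d$ thus does not hold uniformly over these models, although the default number of clusters in Leung (2025) has the optimal order.

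Leung (2022b, 2025) and Faridani and Niehaus (2026) take decay as an assumption. The latter allow any $\gamma>0$ and prove optimality among linear estimators, as do Faridani and Leung (2026) for spatial treatments. Our lower bounds cover nonlinear estimators and use only outcomes generated by an epidemic. Kandiros, Harshaw, and Sävje (2026) and Karwa and Airoldi (2026) study minimax risk under neighborhood interference, and Watson et al. (2026) study additive spillover kernels. Leung (2022a) derives decay in social interaction models by restricting the strength of interactions. Halloran et al. (2017) and Multerer et al. (2021) use simulated transmission to inform trials. Barbour, McVinish, and Pollett (2018) approximate a related equilibrium locally when the environment varies smoothly.

The exponent $\min\{\alpha,4\}/2$ is known for homogeneous critical branching random walks and mean-field percolation (Lalley and Shao, 2015; Hulshof, 2015). We show that no heterogeneous reciprocal environment is worse on average. The proof adapts two tools from elliptic equations. One is the use of a positive solution to bound a quadratic form (Agmon, 1982; Brezis and Oswald, 1986). The other is the cutoff method for interior estimates of Keller–Osserman type (Brezis, 1984).

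Section 2 gives the model and Section 3 the decay bound. Section 4 treats estimation, Section 5 treats optimal design, and Section 6 concludes. The appendix contains the stochastic extension and the proofs.

We write $a_n\prec b_n$ if $a_n/b_n\to0$, and $a_n\sim b_n$ if the ratio is bounded away from zero and infinity. Positive constants $c,C$ may change between lines. They depend only on $\beta,A,q,p_0,p_1$ below and, in Theorem 4, on $C_0,d,\gamma$.

## 2 Setup

Let $\mathcal N_n$ be a set of $n$ units with a pseudometric $\rho$, so units may share a location. Define
$$\mathcal N(i,r)=\{j:\rho(i,j)\le r\},\qquad U^{-r}=\{i:\mathcal N(i,r)\subseteq U\}.$$
For $\mathbf d\in\{0,1\}^n$, the potential outcome of unit $i$ is $Y_i(\mathbf d)$. The assignment $\mathbf D$ is random, and we observe $Y_i=Y_i(\mathbf D)$.

### 2.1 Transmission

**Assumption 1** (Reciprocal Contacts). For each $\mathbf d$, the contact matrix $K(\mathbf d)$ is symmetric and nonnegative, and $K_{ij}(\mathbf d)$ depends only on $(d_i,d_j)$. For some $\beta\ge1$, the matrix $\bar K_{ij}=\max_{\mathbf d}K_{ij}(\mathbf d)$ has row sums at most $\beta$.

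Only contact must be symmetric. Units may differ in susceptibility and infectiousness. Define the *dispersal function*
$$\psi(r)=\max_i\Big(\sum_j\bar K_{ij}\min\{\rho(i,j)/r,\,1\}^4\Big)^{1/2}.$$
If $\max_i\sum_j\bar K_{ij}\rho(i,j)^\alpha\le L^\alpha$ for some $\alpha\in(0,4]$, then
$$\psi(r)\le (L/r)^{\alpha/2}.\tag{1}$$

Unit $i$ has infectious output $u_i\in[0,1]$ and faces force of infection $\lambda_i=\sum_jK_{ij}(\mathbf d)u_j$. Let each $H_i(d_i,\cdot)$ be a 1-Lipschitz function with values in $[0,1]$.

**Assumption 2** (Transmission). One of the following holds.

(a) *Equilibrium.* The vector $u$ is the largest solution of $u_i=F_i(d_i,\lambda_i)$, $i\in\mathcal N_n$, and $Y_i(\mathbf d)=H_i(d_i,\lambda_i)$. Each $F=F_i(d_i,\cdot):[0,\infty)\to[0,1]$ is continuous and nondecreasing. Either $F\equiv0$, or $F>0$ on $(0,\infty)$ and
$$x\mapsto \frac{x}{F(x)}-\frac{F(x)}2\quad\text{is nondecreasing on }(0,\infty).\tag{2}$$

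(b) *Finite follow-up.* We have $u_i=b_ix_i$, where prevalence $x_i(s)$ solves
$$\dot x_i=\nu_i\big[(1-x_i)(h_i+a_i\lambda_i)-x_i\big].$$
The parameters $a_i,b_i\in[0,1]$, $h_i\ge0$, and $\nu_i>0$ may depend on $d_i$. The initial state $x(0)\in(0,1)^n$ does not depend on $\mathbf d$, and $\dot x(0)\le0$ for every $\mathbf d$. For some $\tau>0$, $Y_i(\mathbf d)=H_i\big(d_i,\tau^{-1}\int_0^\tau x_i(s)\,ds\big)$.

The largest solution in (a) exists by monotonicity. It is the limit of the equilibria under a small external exposure at every unit. Condition (2) says that exposure has diminishing returns, as it does when susceptibles are depleted. The sign condition in (b) holds if the trial starts at a positive untreated equilibrium and treatment weakly lowers $h,a,b,K$.

**Example 3** (SIS and SIR). Take susceptibility $a_i\in[0,1]$, infectiousness $b_i\in[0,1]$, and importation $h_i\ge0$, each depending on $d_i$. Set
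$$H_i=g(h_i+a_i\lambda_i),\qquad F_i=b_iH_i .$$
For $g(y)=y/(1+y)$, $Y_i$ is endemic prevalence in a multigroup SIS model (Lajmanovich and Yorke, 1976). For $g(y)=1-e^{-y}$, it is the SIR attack rate. Host–vector models correspond to bipartite $K$.

Condition (2) is immediate if $F$ is constant. Otherwise put $y=h+ax$, so that $x/F=(y/g(y)-h/g(y))/(ab)$. In both models $(y/g)'\ge1/2\ge g'/2$, which gives (2).

### 2.2 Design and Causal Estimands

We use the design and estimands of Leung (2025). Clusters $C_1,\dots,C_k$ partition $\mathcal N_n$, and $c(i)$ indexes the cluster of $i$. Fix saturation levels $p_0,p_1\in[0,1]$ and own-treatment levels $e_0,e_1\in\{\varnothing,0,1\}$. Let $\mathbf E^*_p$ denote expectation when all treatments are i.i.d. Bernoulli$(p)$. The estimand is
$$\theta^*=\mu_1-\mu_0,\qquad \mu_t=\frac1n\sum_i\mathbf E^*_{p_t}\big[Y_i(e_t,\mathbf D_{-i})\big],$$
where $Y_i(\varnothing,\mathbf D_{-i})=Y_i(\mathbf D)$. The indirect, total, and overall effects have $(e_1,e_0)=(0,0)$, $(1,0)$, and $(\varnothing,\varnothing)$, respectively.

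**Assumption 3** (Assignment). The arms $W_1,\dots,W_k$ are i.i.d. Bernoulli$(q)$ with $q\in(0,1)$. Given the arms, the $D_i$ are independent Bernoulli$(p_{W_{c(i)}})$. If $e_t=1$ then $p_t>0$, and if $e_t=0$ then $p_t<1$.

Fix a radius $r>0$. Two clusters are *adjacent* if they contain units within distance $r$ of each other. In particular, a cluster is adjacent to itself.

**Assumption 4** (Clusters). Each cluster has at most $An/k$ units and at most $A$ adjacent clusters.

## 3 Bounding Interference

**Theorem 1** (Decay). *Suppose Assumptions 1 and 2 hold. For every $U\subseteq\mathcal N_n$, every $\mathbf d,\mathbf d'$ that agree on $U$, and every $r>0$,*
$$\sum_{i\in U^{-r}}|Y_i(\mathbf d)-Y_i(\mathbf d')|^3\le\big(71\beta^{3/2}\psi(r)\big)^3|U|.$$
*Consequently, by Hölder's inequality,*
$$\sum_{i\in U^{-r}}|Y_i(\mathbf d)-Y_i(\mathbf d')|\le71\beta^{3/2}\psi(r)\,|U|.\tag{3}$$

The theorem places no condition on the arrangement of units. Under Assumption 2(b) it is uniform in the follow-up time $\tau$.

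To see where the exponent comes from, consider a disturbance of size $w$. At equilibrium the effective reproduction number is at most one, so the disturbance cannot sustain itself. Depletion of susceptibles removes a further amount of order $w^2$. Short contacts replenish it across distance $r$ at rate $w/r^2$, giving $w\sim r^{-2}$. Long contacts supply $r^{-\alpha}$ directly, giving $w\sim r^{-\alpha/2}$.

**Remark 1** (Averaging). Taking $U=\mathcal N(i,r)$ bounds interference at a single unit by $C|\mathcal N(i,r)|^{1/3}\psi(r)$. On a planar lattice with short contacts this is only of order $r^{-4/3}$. Results that assume unit-by-unit decay would therefore give a suboptimal rate, and we work with (3) instead.

**Remark 2** (Necessity). If either symmetry or (2) is dropped, consistent estimation can be impossible. Place units $1,\dots,n$ along a path, let $Y_i=u_i$, and set $u_1=\chi(d_1)/2$ for an unknown function $\chi:\{0,1\}\to\{0,1\}$.

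- Without symmetry, let the only contacts be $K_{i,i-1}=2$, and take $F_i(x)=x/(1+x)$ for $i\ge2$.
- Without (2), let the only contacts be $K_{i,i\pm1}=K_{nn}=1$, and take $F_i(x)=\min\{(x-\frac12)_+,\frac12\}$ for $i\ge2$.

In both cases every outcome equals $\chi(d_1)/2$. Any trial reveals only one of $\chi(0)$ and $\chi(1)$, while the effect of universal treatment is $(\chi(1)-\chi(0))/2$.

## 4 Estimation and Inference

Leung's estimator retains a unit only if its whole $r$-neighborhood lies in one arm. With the convention $\mathbf 1\{D_i=\varnothing\}=1$, let
$$T_{ti}=\mathbf 1\{D_i=e_t\}\prod_{j\in\mathcal N(i,r)}\mathbf 1\{W_{c(j)}=t\},\qquad\omega_{ti}=\frac{T_{ti}}{\mathbf E[T_{ti}]},\qquad\hat\mu_t=\frac{\sum_i\omega_{ti}Y_i}{\sum_i\omega_{ti}},$$
where $0/0=0$. The estimator is $\hat\theta=\hat\mu_1-\hat\mu_0$. It does not fit a transmission model.

**Theorem 2** (Error Bound). *Under Assumptions 1–4, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
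$$|\hat\theta-\theta^*|\le C\Big(\psi(r)+\sqrt{\log(8/\delta)/k}\Big).$$
*In particular, $\mathbf E[(\hat\theta-\theta^*)^2]^{1/2}\le C(\psi(r)+k^{-1/2})$.*

The cluster-robust variance estimator is $\hat\sigma^2=k\sum_j\hat Z_j^2$, where
$$\hat Z_j=\frac1n\sum_{i\in C_j}\big[\omega_{1i}(Y_i-\hat\mu_1)-\omega_{0i}(Y_i-\hat\mu_0)\big].$$
Define $Z_j^\circ$ by the same formula with three changes: sum over $C_j^{-r}$, replace $\hat\mu_t$ by $\mu_t$, and replace $Y_i$ by $Y_i(\mathbf D_{C_j},\mathbf 0)$, the outcome when no unit outside $C_j$ is treated. Put $\sigma_n^2=k\sum_j\operatorname{Var}(Z_j^\circ)$.

**Theorem 3** (Inference). *Suppose Assumptions 1–4 hold with fixed constants along a sequence for which $k\to\infty$, $\liminf\sigma_n>0$, and*
$$\sqrt k\,\psi(r)\to0,\qquad \varepsilon_n\equiv\frac kn\max_j|C_j\setminus C_j^{-r}|\to0.$$
*Then $\sqrt k(\hat\theta-\theta^*)/\sigma_n$ converges in distribution to a standard normal, and*
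$$\hat\sigma^2=\sigma_n^2+k\sum_j\mathbf E[Z_j^\circ]^2+o_p(1).$$
*Hence $\hat\theta\pm1.96\,\hat\sigma/\sqrt k$ has asymptotic coverage of at least 95 percent.*

The first displayed condition is undersmoothing. The second says that buffers are thin relative to clusters, which makes covariances across clusters negligible.

## 5 Optimal Design

**Assumption 5** (Metric Space). For some $C_0,d\ge1$ and a volume $V\ge1$,
$$C_0^{-1}\,nr^d/V\le|\mathcal N(i,r)|\le C_0\,nr^d/V\qquad\text{for all } i\text{ and all }1\le r\le V^{1/d}.$$

The density $n/V$ may diverge, as in the infill-increasing regime of Leung (2025). To form *clusters of scale $R$*, choose a maximal set of units at pairwise distances greater than $R$, and assign every unit to a nearest one.

Fix $\beta\ge2$ and $\gamma\in(0,2]$. Let $\mathcal M_\gamma$ be the class of models satisfying Assumptions 1 and 2 with $\psi(r)\le2r^{-\gamma}$ for all $r>0$. By (1), it contains every such model with a bounded moment of order $2\gamma$, once distance is measured in units of $L$.

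A *procedure* consists of any distribution of $\mathbf D$ and any estimator $\tilde\theta$ based on $\mathbf D$, the $n$ observed outcomes, and auxiliary randomization.

**Theorem 4** (Minimax Rate). *Let $p_0\ne p_1$, and let $V$ be sufficiently large.*

*(a) Under Assumptions 3 and 5, take clusters of scale $R=V^{1/(2\gamma+d)}$ and set $r=R$. Then $k\sim V^{2\gamma/(2\gamma+d)}$ and*
$$\sup_{\mathcal M_\gamma}\mathbf E[(\hat\theta-\theta^*)^2]^{1/2}\le CV^{-\gamma/(2\gamma+d)}.$$

*(b) Under Assumption 5, every procedure satisfies*
$$\sup_{\mathcal M_\gamma}\mathbf P\big(|\tilde\theta-\theta^*|\ge cV^{-\gamma/(2\gamma+d)}\big)\ge1/4 .$$

*(c) Place two units at each site of the $M\times M$ discrete torus, and let $V=M^2$. Suppose it is known that $K_{ij}=1/4$ for units at neighboring sites and $K_{ij}=0$ otherwise. Then every procedure satisfies*
$$\sup\mathbf P\big(|\tilde\theta-\theta^*|\ge cV^{-1/3}\big)\ge1/4,$$
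*where the supremum is over the SIS models of Example 3 with this $K$.*

Parts (a) and (b) show that an ordinary CRT is rate-optimal over $\mathcal M_\gamma$. They also show that the exponent obtained from (1) and (3) cannot be improved. The proof of (a) uses the transmission model only through (3) and bounded outcomes, so a larger exponent would contradict (b).

By the same reasoning, (c) rules out any bound $c\,r^{-\gamma}$ with $\gamma>2$ that is uniform over nearest-neighbor SIS models. It also shows that fitting the correctly specified SIS model cannot improve the worst-case rate.

### 5.1 Choosing the Number of Clusters

The rule in Leung (2025) takes an exponent and a unit of length as inputs. Under a fourth-moment bound, the results above supply both:
$$\gamma=2,\qquad L=\max_i\Big(\sum_j\bar K_{ij}\rho(i,j)^4\Big)^{1/4}.$$
The length $L$ can be bounded using $\beta$ and data on single contact distances. In the plane, the rate-optimal number of clusters is
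$$k\sim(\text{area}/L^2)^{2/3}.$$
This is his default formula with $\tilde\gamma=d=2$. Over $\mathcal M_2$, however, it balances bias and variance and is not an undersmoothed choice. For square clusters on a lattice and any $1\prec k\prec V^{2/3}$, the two displayed conditions of Theorem 3 hold whenever $k^{1/4}\prec r\prec(V/k)^{1/2}$.

## 6 Conclusion

For reciprocal transmission with diminishing returns, the decay of interference follows from the distribution of contact distances. With a bounded fourth moment it obeys an inverse-square law on average, and a planar CRT with order $V^{2/3}$ clusters attains the minimax rate $V^{-1/3}$.

The results have limits. The constants are not optimized, so they determine orders of magnitude and not exact sample sizes. The theory excludes directed transport and threshold responses, for the reason in Remark 2. It also excludes growing epidemics observed before they finish. The lower bounds use some hosts that can be infected but do not transmit. We do not determine the rate for prevalence outcomes when infectiousness is bounded away from zero.

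# Supplementary Appendix

## SA.1 Stochastic Epidemics

Let units be individuals, with $a_i,b_i,h_i$ as in Example 3. Given the assignment, $i$ is infected from outside with probability $1-e^{-h_i}$, and an arrow $j\to i$ is present with probability $1-e^{-a_iK_{ij}b_j}$. These events are independent. Let $X_i$ indicate that $i$ is infected from outside or can be reached along arrows from someone who is. This is a Reed–Frost epidemic.

Let $\hat\theta_X$ be the estimator computed from the $X_i$. Let $\theta^*_X$ be the estimand obtained by using infection probabilities as potential outcomes.

**Theorem 5.** *Suppose Assumptions 1, 3, and 4 hold, $\bar K_{ij}\le1/\xi$ for all $i,j$, and $h_i\ge\underline h\in(0,1]$ for all units under both treatments. Then*
$$\mathbf E[(\hat\theta_X-\theta_X^*)^2]^{1/2}\le C\Big(\psi(r)+k^{-1/2}+\frac1{\underline h\sqrt\xi}\Big).$$

The rate in Theorem 2 is thus preserved when $\underline h^2\xi\ge k$. Importation may vanish if contacts are spread over enough people.

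## SA.2 Auxiliary Lemmas

For the first lemma, let $\mathbf d,\mathbf d'$ agree on $U$ and let $u,u'\in[0,1]^n$. Put $\lambda=K(\mathbf d)u$, $\lambda'=K(\mathbf d')u'$, and $\psi=\psi(r)$. Define
$$w_i=\begin{cases}(u_i-u_i')_+,&i\in U,\\1,&i\notin U,\end{cases}\qquad\eta_i=\min\{\rho(i,U^c)/r,\,1\},\qquad z_i=\eta_i^2w_i,$$
with $\eta\equiv1$ if $U^c$ is empty. Let $S=\{i\in U:w_i>0\}$. Note that $z$ vanishes outside $S$.

**Lemma SA.1** (Cutoff). *Suppose Assumption 1 holds and $u_i'>0$ on $S$. Put $E_i=w_i(\lambda_i-\lambda_i'u_i/u_i')$ on $S$ and $E_i=0$ elsewhere. Then*
$$\sum_i\eta_i^6E_i\le\tfrac92\sqrt\beta\,\psi\sum_iz_i^2+3\psi^2\sum_iz_i,\tag{4}$$
$$(\lambda_i-\lambda_i')_+\le4(\bar Kz)_i+16\psi^2\qquad\text{for }i\in U^{-r}.\tag{5}$$

**Lemma SA.2** (Clusters). *Suppose Assumption 5 holds and $2\le R\le V^{1/d}$. A cluster of scale $R$ with center $m$ contains $\mathcal N(m,R/2)$ and lies in $\mathcal N(m,R)$. Moreover $k\sim V/R^d$, and Assumption 4 holds for $r\le R$ with $A$ depending only on $C_0$ and $d$.*

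**Lemma SA.3** (Shifts). *Let $\zeta$ have i.i.d. coordinates with density $2\sin^2(\pi x)$ on $[0,1]$. For any fixed vector $v$, the total variation distance between the laws of $\zeta$ and $\zeta+v$ is at most $\pi\|v\|_2$.*

## SA.3 Proofs

### SA.3.1 Theorem 1

We bound $E_i$ from below in each model and then apply Lemma SA.1. Primes refer to $\mathbf d'$. We may assume that $U$ is nonempty.

**Step 1.** Suppose Assumption 2(a) holds. For $\epsilon>0$, consider the largest solution of $u_i=F_i(d_i,\lambda_i+\epsilon)$. It dominates the original solution and decreases as $\epsilon\downarrow0$. By continuity its limit solves the original system, so the limit is the largest solution. It therefore suffices to bound $\lambda-\lambda'$ for the perturbed systems, uniformly in $\epsilon$.

Take $i\in S$. Both systems use the same $F$ at $i$, and $u_i>u_i'$. Hence $F\not\equiv0$, $u_i'>0$, and $\lambda_i>\lambda_i'$. By (2),
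$$\frac{\lambda_i}{u_i}-\frac{\lambda_i'}{u_i'}\ge\frac{\lambda_i+\epsilon}{u_i}-\frac{\lambda_i'+\epsilon}{u_i'}\ge\frac{w_i}2 .$$
Multiplying by $w_iu_i\ge w_i^2$ gives
$$E_i\ge w_i^3/2\qquad\text{for }i\in U.\tag{6}$$

**Step 2.** Suppose Assumption 2(b) holds. We prove (6) after integration over $[0,\tau]$. Trajectories stay in $(0,1)^n$. The derivative $\dot x'$ solves a linear system whose off-diagonal coefficients are nonnegative. Since $\dot x'(0)\le0$, it follows that $\dot x'\le0$ at all times.

Fix $i\in U$ and drop the subscript. Put $\delta=x-x'$ and $y=h+a\lambda$. Then $\delta(0)=0$ and
$$\dot\delta/\nu=(1-x')\,a(\lambda-\lambda')-(1+y)\delta.\tag{7}$$
In particular, whenever $\delta>0$,
$$\dot\delta/\nu+\delta\le\min\{y,\ (\lambda-\lambda')_+\}.\tag{8}$$

If $ab=0$, then $w\equiv0$ and there is nothing to prove. Otherwise $u'>0$, and $\dot x'\le0$ gives $a\lambda'\le x'/(1-x')$. When $\delta>0$ we have $w=b\delta$, so (7) and then (8) yield
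$$E=b\delta\Big(\lambda-\lambda'-\frac{\lambda'\delta}{x'}\Big)\ge\frac ba\cdot\frac{\delta\dot\delta/\nu+y\delta^2}{1-x'}\ge\frac ba\Big(\frac{\delta\dot\delta}{\nu(1-x')}+\frac{\delta^2\dot\delta}{\nu}+\delta^3\Big).$$
Thus at all times
$$E\ge\frac ba\Big(\frac1{2\nu(1-x')}\frac{d}{ds}\delta_+^2+\frac1{3\nu}\frac d{ds}\delta_+^3+\delta_+^3\Big).$$
The first term has a nonnegative integral, by integration by parts, because $1/(1-x')$ is nonincreasing and $\delta(0)=0$. The second also has a nonnegative integral. Since $b/a\ge b^3$, we obtain $\int_0^\tau E\ge\int_0^\tau w^3$.

Integrating (8) over $\{\delta>0\}$ also gives
$$\int_0^\tau\delta_+\le\int_0^\tau(\lambda-\lambda')_+.\tag{9}$$

**Step 3.** Let $\|f\|^3=|U|^{-1}\sum_i|f_i|^3$, averaged also over $[0,\tau]$ in case (b). Combining (4), (6), and Hölder's inequality,
$$\|z\|^3\le9\sqrt\beta\,\psi\|z\|^2+6\psi^2\|z\|.$$
Since $\beta\ge1$, this implies $\|z\|\le10\sqrt\beta\,\psi$.

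The row and column sums of $\bar K$ are at most $\beta$, so $\|\bar Kz\|\le\beta\|z\|$. Also $\psi\le\sqrt\beta$. By (5),
$$\big\|(\lambda-\lambda')_+\mathbf 1_{U^{-r}}\big\|\le40\beta^{3/2}\psi+16\psi^2\le56\beta^{3/2}\psi .$$
Exchanging $\mathbf d$ and $\mathbf d'$ and adding cubes gives $\|(\lambda-\lambda')\mathbf 1_{U^{-r}}\|\le71\beta^{3/2}\psi$.

In case (a), $|Y_i(\mathbf d)-Y_i(\mathbf d')|\le|\lambda_i-\lambda_i'|$ on $U$. In case (b), (9) and its counterpart with the roles exchanged bound the difference by $\tau^{-1}\int_0^\tau|\lambda_i-\lambda_i'|$. Jensen's inequality completes the proof. ∎

### SA.3.2 Theorem 2

Draw vectors $\mathbf D^{(0)},\mathbf D^{(1)}$ with i.i.d. Bernoulli$(p_0)$ and Bernoulli$(p_1)$ entries, independently of each other and of the arms. Set $D_i=D_i^{(W_{c(i)})}$. The variables $\Xi_j=(W_j,\mathbf D^{(0)}_{C_j},\mathbf D^{(1)}_{C_j})$ are independent, and $\omega_{ti}\le C$ by Assumptions 3 and 4. Since $T_{ti}$ is the product of $\mathbf 1\{D_i^{(t)}=e_t\}$ and a function of the arms,
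$$\frac1n\sum_i\mathbf E\big[\omega_{ti}Y_i(\mathbf D^{(t)})\big]=\mu_t.\tag{10}$$

Let $U$ be the union of the clusters in arm $t$. Then $\mathbf D$ and $\mathbf D^{(t)}$ agree on $U$, and $\omega_{ti}>0$ implies $i\in U^{-r}$. By (3), for every realization,
$$\frac1n\sum_i\omega_{ti}\,|Y_i-Y_i(\mathbf D^{(t)})|\le C\psi(r).\tag{11}$$

Let $U_j$ be the union of the clusters adjacent to $C_j$. For $i\in C_j$, put $\tilde Y_{ti}=Y_i(\mathbf D^{(t)}_{U_j},\mathbf 0)$. Since $C_j\subseteq U_j^{-r}$ and $|U_j|\le A^2n/k$, (3) gives
$$\sum_{i\in C_j}|Y_i(\mathbf D^{(t)})-\tilde Y_{ti}|\le C\psi(r)\,n/k.\tag{12}$$

Define $Z_{tj}=n^{-1}\sum_{i\in C_j}\omega_{ti}(\tilde Y_{ti}-\mu_t)$ and $\hat\kappa_t=n^{-1}\sum_i\omega_{ti}$. By (10)–(12), for every realization,
$$\Big|\hat\kappa_t(\hat\mu_t-\mu_t)-\sum_j\big(Z_{tj}-\mathbf E[Z_{tj}]\big)\Big|\le C\psi(r).\tag{13}$$
Because $|\hat\mu_t-\mu_t|\le1$,
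$$|\hat\mu_t-\mu_t|\le|\hat\kappa_t(\hat\mu_t-\mu_t)|+|\hat\kappa_t-1|.\tag{14}$$

Each $Z_{tj}$ is bounded by $C/k$ and depends only on the $\Xi_\ell$ of adjacent clusters. Changing one $\Xi_\ell$ therefore changes $\sum_jZ_{tj}$ by at most $C/k$. The same holds for $\hat\kappa_t$, which has mean one. By the bounded differences inequality (McDiarmid, 1989), each of these four variables deviates from its mean by more than $v$ with probability at most $2e^{-ckv^2}$. With (13) and (14), this proves the first claim. Integrating the tail proves the second. ∎

### SA.3.3 Theorem 3

Put $Z_j=Z_{1j}-Z_{0j}$. By the previous proof, $(\hat\kappa_t-1)(\hat\mu_t-\mu_t)=O_p(1/k)$. Hence (13) gives
$$\sqrt k(\hat\theta-\theta^*)=\sqrt k\sum_j\big(Z_j-\mathbf E[Z_j]\big)+o_p(1).$$

Applying (3) with $U=C_j$ shows that $|Z_j-Z_j^\circ|\le C(\varepsilon_n+\psi(r))/k$. Each of these differences is independent of all but at most $A^2$ of the others, so their sum has variance $o(1/k)$. We may thus replace $Z_j$ by $Z_j^\circ$ in the display. Each $Z_j^\circ$ is a function of $\Xi_j$ alone and is bounded by $C/k$, so the Lindeberg central limit theorem applies.

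Next, $|\hat Z_j|\le C/k$. By (11), (12), the bound on $Z_j-Z_j^\circ$, and consistency of $\hat\mu_t$, we have $\sum_j|\hat Z_j-Z_j^\circ|=o_p(1)$. Therefore $\hat\sigma^2=k\sum_j(Z_j^\circ)^2+o_p(1)$. The leading term has variance $O(1/k)$ and mean $\sigma_n^2+k\sum_j\mathbf E[Z_j^\circ]^2$. ∎

### SA.3.4 Theorem 4

Part (a) follows from Theorem 2 and Lemma SA.2.

**Reduction to testing.** For (b) and (c) we use the method of two fuzzy hypotheses (Tsybakov, 2009). We construct priors $\Pi_0,\Pi_1$ on models and numbers $\theta_0,\Delta$ such that:

1. Under $\Pi_0$, $\theta^*=\theta_0$ almost surely.
2. Under $\Pi_1$, $|\theta^*-\theta_0|\ge2\Delta$ with probability at least $0.9$.
3. For every fixed $\mathbf d$, the laws of $(Y_i(\mathbf d))_i$ under the two priors are within $0.4$ in total variation.

The assignment and auxiliary randomization are independent of the model drawn, so property 3 extends to the full data. Let $P_0$ be the probability under $\Pi_0$ that $|\tilde\theta-\theta_0|<\Delta$. An error of at least $\Delta$ then has probability $1-P_0$ under $\Pi_0$ and at least $P_0-0.5$ under $\Pi_1$. One of these is at least $1/4$.

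Both constructions use the SIS model of Example 3 and a number $\epsilon\le1/2$. Let $Q(u)=u^2/(1-u)$. On $[0,1)$, $Q$ is increasing with $Q(u)\ge u^2$, and $Q'\le8\epsilon$ on $[0,\epsilon]$. The equation $u=g(y)$ is equivalent to $u+Q(u)=y$.

Some units will be *dead ends*, with $b_i=0$. Only their parameters vary under the priors, so the outcomes of all other units are fixed functions of $\mathbf d$. No dead end's outcome depends on its own treatment, and under $\Pi_0$ it depends on no treatment. This gives property 1. It also means that $\theta^*-\theta_0$ is the contribution of the dead ends, whatever $e_0$ and $e_1$ are.

**Part (b).** Assumption 5 at radius one gives $n/V\ge1/C_0$. By Lemma SA.2, there is a constant $\ell\ge2$ such that every cluster of scale $\ell$ has at least three units. We can therefore form at least $n/5$ disjoint triples of diameter at most $2\ell$. Label the members of each triple a source, a carrier, and a dead end. All other units have zero parameters and no contacts.

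Let $R=V^{1/(2\gamma+d)}\ge\ell$ and $\epsilon=c_0R^{-\gamma}$, where $c_0$ is a small constant. Group the triples into blocks according to the cluster of scale $R$ that contains the carrier. There are at most $CR^{2\gamma}$ blocks, each of diameter at most $4R$. In a block $B$ with $m_B$ triples, define symmetric contacts as follows:

- Each carrier has contact $1$ with itself.
- Each carrier has contact $2\epsilon^2/m_B$ with every source in $B$.
- Each carrier has contact $c_1=(2\ell)^{-4}$ with its own dead end.

Row sums are at most two. Since $\min\{x,1\}^4\le x^{2\gamma}$,
$$\psi(r)^2\le2\epsilon^2(4R/r)^{2\gamma}+c_1(2\ell/r)^{2\gamma}\le(512c_0^2+1)\,r^{-2\gamma}.$$
The models therefore belong to $\mathcal M_\gamma$ when $c_0$ is small.

Sources have $(a,b,h)=(0,1,1-d_i)$, so their output is $(1-d_i)/2$. Carriers have $(a,b,h)=(1,1,0)$. If a share $s_B$ of the sources in $B$ is untreated, each carrier in $B$ has output $v(s_B)$, where $Q(v(s))=\epsilon^2s$. Thus
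$$0\le v\le\epsilon,\qquad v(s)-v(s')\ge\epsilon(s-s')/8\quad\text{for }s\ge s'.$$

Under $\Pi_\iota$, $\iota\in\{0,1\}$, the dead ends in $B$ have $(a,b,h)=(\iota,0,\zeta_B)$, with $\zeta$ as in Lemma SA.3. Their common outcome is $g(\zeta_B+\iota c_1v(s_B))$. By that lemma, the total variation distance is at most $\pi\epsilon(CR^{2\gamma})^{1/2}\le Cc_0$. This gives property 3 for small $c_0$.

Couple the two counterfactual assignments monotonically. Since $g'\ge1/9$ on $[0,2]$, every model drawn from $\Pi_1$ satisfies
$$|\theta^*-\theta_0|\ge\frac15\cdot\frac{c_1}9\cdot\frac\epsilon8\,|p_1-p_0|.$$
This gives property 2 with $\Delta=cV^{-\gamma/(2\gamma+d)}$.

**Part (c).** At each site $x$, make one unit a carrier and the other a dead end. Let $\epsilon=c_0V^{-1/3}$, and let $P$ be the transition matrix of simple random walk on the torus. The carrier at $x$ has $(a,b,h)=(1,1,\epsilon^2(1-d_x))$, where $d_x$ is its treatment.

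*The carriers.* Both units at $x$ face the force $\lambda_x=(Pu)_x$, where the carriers' output solves
$$(I-P)u+Q(u)=h.\tag{15}$$
Evaluating (15) at a maximum of $u$ shows that $Q(u)\le\epsilon^2$ everywhere. Hence $0\le u\le\epsilon$ and $|(I-P)u|\le\epsilon^2$. Applying $P$,
$$0\le\lambda\le\epsilon,\qquad|(I-P)\lambda|\le\epsilon^2.\tag{16}$$

By translation invariance, (15) gives $\mathbf E_p^*[Q(u_x)]=\epsilon^2(1-p)$. The largest solution is monotone in $h$. A monotone coupling and the bound $Q'\le8\epsilon$ therefore give
$$\big|\mathbf E^*_{p_1}[\lambda_x]-\mathbf E^*_{p_0}[\lambda_x]\big|\ge\epsilon|p_1-p_0|/8.\tag{17}$$

*The priors.* Let $G$ be a standard Gaussian vector indexed by sites, and put
$$f=\epsilon^{1/2}(\epsilon I+I-P)^{-1}G.$$
Index the Fourier modes by $j\in\mathbb Z^2\cap(-M/2,M/2]^2$. The eigenvalues of $I-P$ are $\sin^2(\pi j_1/M)+\sin^2(\pi j_2/M)\ge4|j|^2/V$. Once $\epsilon V\ge1$,
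$$\operatorname{Var}(f_x)\le\frac1{\epsilon V}\sum_{j\in\mathbb Z^2}\Big(1+\frac{4|j|^2}{\epsilon V}\Big)^{-2}\le C_1$$
for an absolute constant $C_1$.

Let $\Phi$ be the standard normal distribution function, and draw $\zeta$ as in Lemma SA.3, independently of $f$. Under $\Pi_\iota$, the dead end at $x$ has
$$(a,b,h)=\big(\iota\,\Phi'(f_x),\ 0,\ \Phi(f_x)+\zeta_x\big).$$

*Property 3.* Fix $\mathbf d$, so that $\lambda$ is nonrandom. Under $\Pi_1$, the dead end at $x$ has outcome $g(\Phi(f_x+\lambda_x)+\zeta_x+v_x)$, where the Taylor remainder $v_x$ is a function of $f_x$ with $|v_x|\le\epsilon^2$. Condition on $f$ and apply Lemma SA.3. Deleting the remainders changes the joint law by at most $\pi\epsilon^2\sqrt V\le\pi c_0^2$ in total variation.

By (16), the Kullback–Leibler divergence between the laws of $f+\lambda$ and $f$ is
$$\frac1{2\epsilon}\big\|(\epsilon I+I-P)\lambda\big\|_2^2\le2V\epsilon^3=2c_0^3.$$
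By Pinsker's inequality, replacing $f+\lambda$ with $f$ changes the law by at most $c_0^{3/2}$. The result is the law under $\Pi_0$. Property 3 follows for small $c_0$.

*Property 2.* Since $g'\ge1/16$ on $[0,3]$, the monotone coupling and (17) give, under $\Pi_1$,
$$|\theta^*-\theta_0|\ge\frac{\epsilon|p_1-p_0|}{256}\cdot\frac1V\sum_x\Phi'(f_x).$$
By Markov's inequality, $V^{-1}\sum_xf_x^2\le10C_1$ with probability at least $0.9$. On that event, Jensen's inequality gives $V^{-1}\sum_x\Phi'(f_x)\ge(2\pi)^{-1/2}e^{-5C_1}$. Property 2 holds with $\Delta=cV^{-1/3}$. ∎

### SA.3.5 Theorem 5

Fix the assignment, and let $Y_i$ be the deterministic SIR outcome of Example 3. We use the standard backward branching approximation (see Ball and Neal, 2002).

**Step 1.** Consider a branching process in which a particle of type $i$ is marked with probability $1-e^{-h_i}$. Independently, it has Poisson$(a_iK_{ij}b_j)$ children of each type $j$. Iterate the map
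$$y_i\mapsto1-\exp\Big(-h_i-a_i\sum_jK_{ij}b_jy_j\Big)$$
from $y=\mathbf 1$. The iterates decrease to $Y$. The $m$th iterate is the probability that the tree rooted at $i$ has a mark before generation $m$ or reaches generation $m$. An infinite tree contains a mark almost surely, so $Y_i$ is the probability that this tree contains a mark.

**Step 2.** For $i\ne j$, take independent trees rooted at $i$ and $j$. Explore them in turn, breadth first, stopping each at its first mark or when it is exhausted. Until a type is generated twice, this can be coupled exactly with the search backward along arrows that determines $(X_i,X_j)$.

Each examined particle is marked with probability at least $\underline h/2$. Generate the marks from i.i.d. uniform variables, one per step, and let $N$ be the second step at which the uniform falls below $\underline h/2$. The exploration takes at most $N$ steps, and $\mathbf E[N^2]\le C/\underline h^2$. The offspring counts can be dominated by i.i.d. Poisson$(\beta)$ variables independent of $N$.

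If $m$ particles have been generated, the next step repeats a type with probability at most $(m+\beta)/\xi$. A repetition therefore occurs with probability at most
$$\frac1\xi\sum_{s\ge1}(2+\beta s)\,\mathbf P(N\ge s)\le\frac C{\underline h^2\xi}\equiv\delta .$$
So $(X_i,X_j)$ is within $\delta$ in total variation of independent Bernoulli variables with means $Y_i$ and $Y_j$.

**Step 3.** Given the arms and the assignment, the weights are fixed and bounded. By Step 2,
$$\mathbf E\Big[\Big(\frac1n\sum_i\omega_{ti}(X_i-Y_i)\Big)^2\Big]\le C(n^{-1}+\delta),\qquad|\theta_X^*-\theta^*|\le2\min\{\delta,1\}\le2\sqrt\delta.$$
Replacing $Y_i$ by $X_i$ adds $n^{-1}\sum_i\omega_{ti}(X_i-Y_i)$ to $\hat\kappa_t(\hat\mu_t-\mu_t)$, and (14) continues to hold. The proof of Theorem 2 and $k\le n$ give the result. ∎

### SA.3.6 Lemma SA.1

Write $K=K(\mathbf d)$. It agrees with $K(\mathbf d')$ on $U\times U$. Since $w_j=1\ge u_j$ outside $U$,
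$$\lambda_i-\lambda_i'\le(Kw)_i\qquad\text{for }i\in U.\tag{18}$$

Let $f=\eta^3w$, which vanishes outside $S$. For $i,j\in S$ we have $2f_if_j\le f_i^2u_j'/u_i'+f_j^2u_i'/u_j'$. By symmetry of $K$,
$$\sum_{i,j}K_{ij}f_if_j\le\sum_{i\in S}\frac{f_i^2}{u_i'}\sum_{j\in S}K_{ij}u_j'\le\sum_{i\in S}f_i^2\,\frac{\lambda_i'}{u_i'}.\tag{19}$$
On $S$, $E_i=w_i(\lambda_i-\lambda_i')-w_i^2\lambda_i'/u_i'$. Hence (18), (19), and symmetry give
$$\sum_i\eta_i^6E_i\le\sum_{i,j}K_{ij}w_iw_j(\eta_i^6-\eta_i^3\eta_j^3)=\frac12\sum_{i,j}K_{ij}w_iw_j(\eta_i^3-\eta_j^3)^2 .$$

Put $\Delta_{ij}=|\eta_i-\eta_j|\le\min\{\rho(i,j)/r,1\}$. Then
$$(\eta_i^3-\eta_j^3)^2=\Delta_{ij}^2\big(\Delta_{ij}^2+3\eta_i\eta_j\big)^2\le9\Delta_{ij}^2\eta_i^2\eta_j^2+3\Delta_{ij}^4(\eta_i^2+\eta_j^2).$$
Using $w\le1$ and symmetry once more,
$$\sum_i\eta_i^6E_i\le\frac92\sum_{i,j}K_{ij}\Delta_{ij}^2z_iz_j+3\sum_iz_i\sum_jK_{ij}\Delta_{ij}^4 .$$
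By definition $\sum_jK_{ij}\Delta_{ij}^4\le\psi^2$, and by Cauchy–Schwarz $\sum_jK_{ij}\Delta_{ij}^2\le\sqrt\beta\,\psi$. Together with $2z_iz_j\le z_i^2+z_j^2$, these prove (4).

For (5), note that $\eta_i=1$ on $U^{-r}$. If $\eta_j\ge1/2$, then $w_j\le4z_j$. Otherwise $w_j\le1\le16\Delta_{ij}^4$. Substituting into (18) proves (5). ∎

### SA.3.7 Lemmas SA.2 and SA.3

For Lemma SA.2, separation of the centers gives the first inclusion and maximality gives the second. By Assumption 5, every cluster has size of order $nR^d/V$, so $k\sim V/R^d$. A cluster adjacent to the one centered at $m$ has its center within $3R$ of $m$. The $R/2$-neighborhoods of such centers are disjoint and lie in $\mathcal N(m,7R/2)$. The upper bound in Assumption 5 holds trivially for radii above $V^{1/d}$, so there are at most $7^dC_0^2$ such centers.

For Lemma SA.3, let $\phi$ be the square root of the density, extended by zero. It is absolutely continuous with $\int(\phi')^2=\pi^2$. Hence $\int(\phi(x)-\phi(x-v_i))^2dx\le\pi^2v_i^2$. This squared Hellinger distance is subadditive over independent coordinates, and its square root bounds total variation. ∎
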